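\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\JB}{J^{\rm B}}
\newcommand{\JZ}{J^{\rm ZB}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\polylog}{polylog}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Universal Multiple Description Coding in Almost Linear Time,\\ with a Conditionally Sharp Block-Length Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal two-description coding over finite alphabets. Jalali and Weissman showed that exhaustive search, or simulated annealing with unboundedly many iterations, attains the optimal rate-distortion tradeoff of every stationary ergodic source. We attain it in time $n^{1+o(1)}$, and add guarantees for every individual sequence. Our code comes within $O(\log^2 n/n)$ of the best entropy-coded block code of any length up to $(1-\epsilon)\log_{|\Xc|}\log n$. With high probability it also comes within $O(n^{-1/2+\epsilon})$ of the $\ell$-letter Zhang--Berger bound for all $\ell$ up to a smaller multiple of $\log\log n$. Without common randomness, $1/2$ becomes $1/3$.

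The first range is sharp, assuming that 3SAT has no randomized $2^{N^{1-\delta}}$-time algorithm for any $\delta>0$. For every $\epsilon>0$ there are then alphabets and distortion measures for which every polynomial-time code loses $\Omega(1/\log\log n)$, on infinitely many inputs, to block codes of length at most $(1+\epsilon)\log_{|\Xc|}\log n$.
\end{abstract}

\section{INTRODUCTION}

Suppose that a signal is sent in two packets, either of which may be lost. Each packet should yield a usable reconstruction, and the two together should yield a better one. This is the \emph{multiple description} (MD) problem. When the statistics of the signal are unknown, the encoder must also work out from the data how the packets should complement each other, and it must do so in a reasonable time.

For memoryless sources, the classical inner bounds are those of El Gamal and Cover \cite{EGC} and of Zhang and Berger (ZB) \cite{ZB}. Brolin, Chen and Liu \cite{BCL} recently showed that the ZB bound can be improved by applying it to pairs of letters. A universal code must therefore compete with multi-letter bounds even when the source has no memory. A multi-letter description of the region of a stationary source was given by Fleming and Effros \cite{FE}.

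Jalali and Weissman \cite{JW} characterized the region of an ergodic source through entropy rates, and proved that minimizing an empirical energy function attains the optimal weighted sum of rates and distortions. Their encoder is an exhaustive search. Their annealing version is analyzed by sending the number of iterations to infinity before the sequence length, and neither version comes with a rate of convergence. Merhav \cite{Merhav} has since given inner and outer bounds for finite-state MD coding of individual sequences. On the algorithmic side, Sahebi and Pradhan \cite{SP} extended polar source coding \cite{Arikan,KU} to MD coding of a known memoryless source with a given test channel.

In this paper, we strengthen the universal coding theorem of \cite{JW} to a code that runs in time $n^{1+o(1)}$. On every individual sequence it has polynomially small redundancy against block codes and against multi-letter ZB bounds, for block lengths up to fixed multiples of $\log\log n$. We then show, under a complexity assumption, that this cannot be taken further. In the worst case over alphabets and distortion measures, the redundancy of efficient codes against block codes of length $\ell$ jumps from $n^{-1+o(1)}$ to $\Omega(1/\log\log n)$ at
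\[
\ell\approx\frac{\log\log n}{\log|\Xc|}.
\]
The lower bound applies to all polynomial-time codes, whatever their structure. It also limits how well the energy of \cite{JW} can be minimized.

The achievability proofs use known tools: two-part codes \cite{Ziv,CEG}, polarization with large random kernels \cite{GRY,WD,Wang}, polar channel simulation \cite{SBPW}, and the linearization of empirical entropy in \cite{JMW}. What we add is the universal MD guarantee and the matching lower bound. The latter rests on a reduction from two-prover games to MD coding, for which we know no precedent.

Section II fixes notation. Section III studies an example in which the excess rate of two descriptions reveals the value of a game. Section IV defines the codes and the benchmarks. Section V presents the universal algorithm, and Section VI the lower bound. Section VII lists open questions. The longer proofs are in the appendices.

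\section{NOTATION}

Logarithms are to base 2. The source alphabet $\Xc$, with $|\Xc|\ge2$, and the reconstruction alphabets $\Xh_1,\Xh_2,\Xh_0$ are finite. The distortion measures $d_i$ on $\Xc\times\Xh_i$ take nonnegative rational values, and are extended to sequences by averaging. The setting of \cite{JW} is the one in which the three measures coincide. Put
\[
\chi=|\Xc|^2|\Xh_1||\Xh_2||\Xh_0|.
\]

For a sequence $x^n$, let $P_\ell$ be the empirical distribution of its $\lfloor n/\ell\rfloor$ consecutive disjoint blocks of length $\ell$. Let $I$ be uniform on $\{1,\dots,n\}$, and read indices cyclically. As in \cite{JW}, define
\[
H_k(y^n)=H(y_I\mid y_{I-k}^{I-1}),\qquad
H_{k,k_1}(w^n|y^n,z^n)=H(w_I\mid w_{I-k}^{I-1},y_{I-k_1}^{I+k_1},z_{I-k_1}^{I+k_1}).
\]

A \emph{cost} $J$ is a function of $(R_{11},R_{22},R_0,D_1,D_2,D_0)$ that is the maximum of finitely many nondecreasing affine functions with rational coefficients. An example is the Lagrangian
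\begin{equation}\label{lag}
J=\gamma_1R_{11}+\gamma_2R_{22}+\gamma_0R_0+\alpha_1D_1+\alpha_2D_2+\alpha_0D_0 .
\end{equation}
Running times count bit operations on a random access machine. Implied constants may depend on the alphabets, the distortion measures, $J$ and $\epsilon$, but not on $x^n$.

\section{SIMPLE EXAMPLE}

The following example shows why designing two descriptions can be hard. It is used in Appendix C.

A \emph{projection game} consists of a simple bipartite graph, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. Labels $a$ and $b$ on the left and right ends of $e$ \emph{satisfy} it if $\pi_e(a)=b$. The \emph{value} of the game is the largest fraction of edges satisfied by one labeling of the vertices.

In the $L$-fold repeated game, $L$ edges are drawn independently and uniformly. One player sees and labels their left ends, and the other does the same for their right ends. We use Rao's concentration form \cite{Rao} of Raz's parallel repetition theorem \cite{Raz}. It states that for every $\Sigma$ and $\eta>0$ there is $\theta\in(0,1]$ such that, for every game of value at most $1-\eta$ and all strategies, the number $V$ of unsatisfied edges obeys
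\begin{equation}\label{rao}
\Pr(V\le\eta L/2)\le2^{1-2\theta L}.
\end{equation}

Consider a source that emits a uniform edge $e=(S_1,S_2)$ and an independent table $r=(r_\sigma)_{\sigma\in\Sigma}$ of independent uniform $K$-bit strings, where
\[
K=\lceil4(1+2\log|\Sigma|)/\eta\rceil .
\]
Let $o_1(a)$ be the concatenation of all entries of $r$ except $r_{\pi_e(a)}$, and let $o_2(b)=r_b$. Decoder 1 must learn $Y=(S_1,a,o_1(a))$ for some label $a$. Decoder 2 must learn $Z=(S_2,b,o_2(b))$ for some label $b$. Decoder 0 must learn $r$. If the labels satisfy $e$, the two strings make up the whole table. Otherwise one entry is sent twice and another is missing.

Take $L$ independent source symbols, and write $L$-tuples in boldface. The labels $\mathbf a,\mathbf b$ may depend arbitrarily on $(\mathbf e,\mathbf r)$. Put
\[
\beta=H(S_1)+H(S_2)+K|\Sigma| .
\]

\begin{theorem}\label{ex}
If the game has value $1$, a satisfying labeling gives $H(Y)+H(Z)=\beta$, and $(Y,Z)$ determines $(e,r)$. If the value is at most $1-\eta$, every choice of $\mathbf a,\mathbf b$ gives
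\begin{equation}\label{exb}
H(\mathbf Y)+H(\mathbf Z)+H(\mathbf r|\mathbf Y,\mathbf Z)\ge L(\beta+\theta)-2 .
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from the construction. For the second, note that
$H(\mathbf r|\mathbf Y,\mathbf Z)\ge H(\mathbf r|\mathbf e)-H(\mathbf Y,\mathbf Z|\mathbf e)$.
Hence the left side of \eqref{exb} is at least $L\beta+\Theta$, where
\begin{align*}
\Theta&=H(\mathbf Y|\mathbf S_1)+H(\mathbf Z|\mathbf S_2)-H(\mathbf Y,\mathbf Z|\mathbf e)\\
&=D\big(P_{\mathbf{eYZ}}\,\big\|\,P_{\mathbf e}P_{\mathbf Y|\mathbf S_1}P_{\mathbf Z|\mathbf S_2}\big).
\end{align*}
Let $V$ count the edges not satisfied by $\mathbf a,\mathbf b$.

Suppose first that $\E V\le\eta L/4$. The event $\{V\le\eta L/2\}$ then has probability at least $1/2$. Under the second measure in the divergence, the labels are randomized strategies for the repeated game, so the same event obeys \eqref{rao}. Data processing gives $\Theta\ge\frac12(2\theta L-1)-1\ge\theta L-2$.

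Suppose instead that $\E V>\eta L/4$. Given $(\mathbf e,\mathbf Y)$, only one entry of each table is unknown. Therefore
\[
H(\mathbf Y|\mathbf S_1)\ge I(\mathbf Y;\mathbf r|\mathbf e)\ge LK(|\Sigma|-1),
\]
and in the same way $H(\mathbf Z|\mathbf S_2)\ge LK$. On an unsatisfied edge, $o_2(b)$ is a known part of $o_1(a)$. Describing the labels first, we get
\[
H(\mathbf Y,\mathbf Z|\mathbf e)\le2L\log|\Sigma|+LK|\Sigma|-K\E V .
\]
Thus $\Theta\ge K\E V-2L\log|\Sigma|\ge L\ge\theta L$.
\end{proof}

\section{MULTIPLE DESCRIPTION PROBLEM}

A code maps $x^n$ to three binary strings $M_1,M_2,M_0$, each from a prefix-free set. Decoder $i\in\{1,2\}$ computes $\hat x_i^n$ from $M_i$, and Decoder 0 computes $\hat x_0^n$ from all three. The two descriptions are formed by dividing the bits of $M_0$ between $M_1$ and $M_2$ in any desired proportion. An ordinary two-description code is the case in which $M_0$ is empty. The performance of the code is
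\[
v(x^n)=\Big(\frac{|M_1|}n,\frac{|M_2|}n,\frac{|M_0|}n,\ d_1(x^n,\hat x_1^n),\ d_2(x^n,\hat x_2^n),\ d_0(x^n,\hat x_0^n)\Big).
\]
The encoder may use private random bits. A code has \emph{common randomness} if further random bits, independent of the source, are available to the encoder and all decoders. We compare $J(v(x^n))$ with three benchmarks.

\subsection*{A. Block coding:}
Let $X\sim P_\ell$. Define $\JB_\ell(x^n)$ as the minimum of
\[
J\Big(\frac{H(Y)}\ell,\frac{H(Z)}\ell,\frac{H(W|Y,Z)}\ell,\ \E d_1(X,Y),\ \E d_2(X,Z),\ \E d_0(X,W)\Big)
\]
over all functions $X\mapsto(Y,Z,W)\in\Xh_1^\ell\times\Xh_2^\ell\times\Xh_0^\ell$. This is the cost of the best entropy-coded block code of length $\ell$, designed with knowledge of $x^n$.

\subsection*{B. Zhang--Berger coding:}
Now allow any test channel $T(u,y,z,w|x)$ on blocks, with a finite auxiliary variable $U$, and any $\lambda\in[0,1]$. Define $\JZ_\ell(x^n)$ as the minimum of $J$ with the same expected distortions and with
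\begin{equation}\label{zb}
\begin{aligned}
\ell R_{11}&=I(X;U,Y)+\lambda I(Y;Z|X,U),\\
\ell R_{22}&=I(X;U,Z)+(1-\lambda)I(Y;Z|X,U),\\
\ell R_0&=I(X;W|U,Y,Z).
\end{aligned}
\end{equation}
The right sides add up to $I(X;U)+I(X;U,Y,Z,W)+I(Y;Z|U)$. Varying $\lambda$ and dividing $R_0$ therefore gives the whole dominant face of the ZB region of $T$. By the support lemma, applied to the law of $X$ and the six coordinates, $U$ needs at most $|\Xc|^\ell+6$ values. Deterministic test channels with constant $U$ show that $\JZ_\ell\le\JB_\ell$.

\subsection*{C. Stationary coding:}
Let $\mathbf X$ be stationary and ergodic. Following \cite{JW}, let $\Rr^{\rm P}$ be the closure of the set of vectors that dominate
\[
\big(\bar H(\mathbf Y),\bar H(\mathbf Z),\bar H(\mathbf W|\mathbf Y,\mathbf Z),\ \E d_1(X_0,Y_0),\ \E d_2(X_0,Z_0),\ \E d_0(X_0,W_0)\big)
\]
for some jointly stationary ergodic $(\mathbf X,\mathbf Y,\mathbf Z,\mathbf W)$. Here $\bar H$ denotes entropy rate. Theorem 2 of \cite{JW} states that $(R_1,R_2,D_1,D_2,D_0)$ is achievable by fixed-rate codes exactly when some point of $\Rr^{\rm P}$ with these distortions satisfies
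\begin{equation}\label{jw}
R_{11}\le R_1,\qquad R_{22}\le R_2,\qquad R_{11}+R_{22}+R_0\le R_1+R_2 .
\end{equation}

\section{UNIVERSAL MULTIPLE DESCRIPTION CODING}

Fix a cost $J$ and a rational $\epsilon\in(0,1)$, and put
\[
\ell_{\rm B}=(1-\epsilon)\frac{\log\log n}{\log|\Xc|},\qquad
\ell_{\rm ZB}=(1-\epsilon)\frac{\log\log n}{\log\chi}.
\]
Let $\rho=1/2$ if common randomness is available, and $\rho=1/3$ otherwise.

\begin{algorithm}[h]
\caption{Generating the descriptions}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^n$
\STATE Compute $P_\ell$ for every $\ell\le\ell_{\rm B}$.
\STATE Find the best block code with $\ell\le\ell_{\rm B}$. Describe it, and encode $x^n$ with it.
\STATE Find $(\ell,T,\lambda)$ whose cost is within $O(1/n)$ of $\min_{\ell\le\ell_{\rm ZB}}\JZ_\ell(x^n)$.
\FOR{$\lceil2\log n\rceil$ independent trials}
\STATE Modify a few $\ell$-blocks and permute the blocks, so that they become i.i.d.\ within segments.
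\STATE Generate $U,Y,Z,W$ from $T$ one bit layer at a time, describing each layer by a polar code.
\ENDFOR
\STATE Send the candidate of least cost, with a header in $M_1$ and $M_2$ that identifies it.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Algorithm \ref{alg} and its decoders run in time $n^{1+o(1)}$. For all large $n$ and every $x^n$:
\begin{enumerate}
\item[(a)] With probability one,
\[
J(v(x^n))\le\min_{\ell\le\ell_{\rm B}}\JB_\ell(x^n)+O\Big(\frac{\log^2n}{n}\Big).
\]
\item[(b)] With probability at least $1-n^{-2}$,
\[
J(v(x^n))\le\min_{\ell\le\ell_{\rm ZB}}\JZ_\ell(x^n)+O(n^{-\rho+\epsilon}).
\]
\end{enumerate}
\end{theorem}

The details of the algorithm and the proof are in Appendix A. For random sources we obtain the following.

\begin{theorem}\label{erg}
For every stationary ergodic source, Algorithm \ref{alg} satisfies
\[
\limsup_{n\to\infty}J(v(X^n))\le\inf_{\Rr^{\rm P}}J\qquad\text{almost surely.}
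\]
If the source is i.i.d.\ with law $p$, then for every fixed $\ell$, almost surely,
\[
J(v(X^n))\le\JZ_\ell(p)+O(n^{-\rho+\epsilon}),
\]
where $\JZ_\ell(p)$ is defined with $p^{\otimes\ell}$ in place of $P_\ell$. Here the implied constant may depend on $\ell$.
\end{theorem}

\textbf{Remark:} For the cost \eqref{lag}, the infimum is the value reached in Theorems 3 and 4 of \cite{JW}. One can also aim at a given rational achievable point $(R_1,R_2,D_1,D_2,D_0)$, by taking $J$ to be the largest violation of \eqref{jw} and of the three distortion targets. The infimum is then at most zero, so a suitable division of $M_0$ meets all five targets in the limit. For a memoryless source, convergence to the optimum is polynomially fast whenever some finite-letter ZB bound is tight, and the encoder need not know which one.

The encoder of \cite{JW} minimizes the energy
\begin{align*}
\Ec_{k,k_1}(y^n,z^n,w^n)={}&\gamma_1H_k(y^n)+\gamma_2H_k(z^n)+\gamma_0H_{k,k_1}(w^n|y^n,z^n)\\
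&+\alpha_1d_1(x^n,y^n)+\alpha_2d_2(x^n,z^n)+\alpha_0d_0(x^n,w^n).
\end{align*}
Under the annealing schedule analyzed there, changing one symbol at iteration $t$ changes the Boltzmann exponent by at most $n^{-1}\log(t/n+1)$. The updates therefore remain asymptotically uniform for the first $2^{o(n)}$ iterations. The energy itself can be brought to its limit much sooner.

\begin{theorem}\label{en}
There are $c_0>0$ and a deterministic algorithm running in time $n^{1+o(1)}$ with the following properties. If $k_1\le k\le c_0\log\log n$, then for every $x^n$ it returns a triple whose energy is within $O(2^{-\sqrt{\log n}})$ of the minimum. For any $k_1\le k$ with $k_1\to\infty$, and any stationary ergodic source, its output satisfies $\limsup\Ec_{k,k_1}\le\inf_{\Rr^{\rm P}}J$ almost surely, with $J$ as in \eqref{lag}.
\end{theorem}

Theorems \ref{erg} and \ref{en} are proved in Appendix B.

\section{COMPUTATIONAL LIMITS}

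We assume the randomized form of the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}. It asks for less than the randomized exponential time hypothesis. See \cite[Sec.~5]{MIT} for the use of the deterministic form in hardness of approximation.

\medskip\noindent\textbf{Hypothesis SH.} For no $\delta>0$ is there a bounded-error randomized algorithm that decides 3SAT instances with $N$ variables and clauses in time $O(2^{N^{1-\delta}})$.

\begin{theorem}\label{hard}
Assume SH, and let $\epsilon>0$. There are finite alphabets, $\{0,1\}$-valued distortion measures $d_1,d_2,d_0$, and constants $\alpha,c>0$ for which the following holds. Take \eqref{lag} with all $\gamma_i=1$ and all $\alpha_i=\alpha$, and put
\[
\ell_n=(1+\epsilon)\frac{\log\log n}{\log|\Xc|}.
\]
\begin{enumerate}
\item[(a)] For every code with polynomial-time encoder and decoders, even with common randomness, there are infinitely many $n$ for which some $x^n$ satisfies
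\[
\E J(v(x^n))\ge\min_{\ell\le\ell_n}\JB_\ell(x^n)+\frac c{\log\log n}.
\]
\item[(b)] Let $\ell_n\le k_1\le k=o(\log n)$ be computable in time polynomial in $n$. For every randomized polynomial-time algorithm that outputs a triple $(y^n,z^n,w^n)$, there are infinitely many $n$ for which some $x^n$ satisfies
\[
\E\,\Ec_{k,k_1}(y^n,z^n,w^n)\ge\min\Ec_{k,k_1}+\frac c{\log\log n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix C.

\textbf{Remark:} Under SH, the factor $1-\epsilon$ in Theorem \ref{main}(a) thus cannot be replaced by $1+\epsilon$. The order $\log\log n$ is also the largest possible in Theorem \ref{main}(b), since $\JZ_\ell\le\JB_\ell$, and in the first claim of Theorem \ref{en}. The obstacle is purely computational: given unlimited time, Step 2 of Algorithm \ref{alg} has redundancy $n^{-1+o(1)}$ for all $\ell\le\ell_n$.

\section{FUTURE DIRECTIONS}

Theorem \ref{hard} uses specially designed distortion measures, on alphabets that grow as $\epsilon$ decreases. We do not know whether it holds for binary sources with Hamming distortion, or whether its gap can be raised to a constant. We do not claim that the exponents $1/2$ and $1/3$, or the constant in $\ell_{\rm ZB}$, are optimal. Finally, a rate of convergence for a general class of ergodic sources would require a bound on how fast the $\ell$-letter regions approach their limit, which is not given here.

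\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A: Proof of Theorem \ref{main}}

The letters after the last complete block are reconstructed by a fixed symbol, at cost $O(\ell/n)$. Length headers of $O(\log n)$ bits make the three strings prefix-free. Since $J$ is nondecreasing and Lipschitz, it suffices to bound the excess in each coordinate.

\subsection*{1. Proof of part (a)}
For $\ell\le\ell_{\rm B}$ we have $|\Xc|^\ell\le(\log n)^{1-\epsilon}$. There are thus $2^{O(\ell|\Xc|^\ell)}=n^{o(1)}$ maps $X\mapsto(Y,Z,W)$. Evaluate each on $P_\ell$ to accuracy $1/n$, and keep the best. At most $|\Xc|^\ell$ triples occur. List them, with their counts, in both $M_1$ and $M_2$, using $O(\log^2n)$ bits. Arithmetic coding then describes the $Y$-blocks, the $Z$-blocks, and the $W$-blocks given both, within $O(\log n)$ bits of their total empirical entropies.

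\subsection*{2. Finding the test channel}
The minimization defining $\JZ_\ell$ is not convex, and a grid of mesh $1/n$ is too large. We use the following result \cite{Renegar}. Solvability over the reals of $s$ polynomial inequalities of degree at most $d$ in $m$ variables, with $\tau$-bit integer coefficients, can be decided in time $\tau^{O(1)}(sd)^{O(m)}$.

For $\ell\le\ell_{\rm ZB}$, the pair $(T,\lambda)$ has $m=O(\chi^\ell)=O((\log n)^{1-\epsilon})$ coordinates. Discard the blocks that do not occur in $x^n$, and require every entry of $T$ to be at least $n^{-2}$. Mixing with the uniform channel shows that this raises the minimum by at most $n^{-2}\polylog n$. All marginal probabilities of $P_\ell T$ now lie in $[n^{-3},1]$.

Each rate in \eqref{zb} is a combination of $O(m)$ terms $t\log t$, where $t$ is a marginal probability and hence linear in $T$. The coefficients are affine in $\lambda$. Enumerate the dyadic intervals $[2^{-i-1},2^{-i}]$ containing these probabilities; there are $(\log n)^{O(m)}$ choices. On each interval, Taylor expansion about the midpoint approximates $t\log t$ within $n^{-3}$ by a rational polynomial of degree $O(\log n)$, with coefficients of $\polylog n$ bits.

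For each choice of intervals, the condition that the approximate cost is at most a given number is a polynomial system. Bisect on that number, then on each coordinate, and round to a rational test channel. This yields $(T,\lambda)$, described by $\polylog n$ bits, whose cost is within $O(1/n)$ of $\JZ_\ell$. The total time is $2^{O(m\log\log n)}=n^{o(1)}$. Keep the best $\ell$.

\subsection*{3. Describing one bit layer}
The next lemma combines the random kernel analysis of \cite{GRY,WD,Wang} with the correction scheme of \cite{SBPW}. We prove it because we need a bound that is uniform in the distribution and a code that requires no precomputation.

\begin{lemma}\label{polar}
For every $\delta\in(0,1/4)$ there is an integer $b\ge2$ with the following property. Let $N$ be a power of $b$. Let $(S,V)$ be a finite-valued pair, with $V$ binary, whose law is known to the encoder and the decoder. Given i.i.d.\ $S^N$ and independent common randomness, the encoder can generate $V^N$ so that the $(S_i,V_i)$ are i.i.d.\ copies of $(S,V)$, and can describe $V^N$ exactly by a string $M$ with
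\[
\E\big(|M|-N(1-H(V|S))\big)^+=O(N^{1/2+2\delta}\log2N).
\]
Each side uses $O(N\log2N)$ arithmetic operations, and $O(N)$ random choices, samples of $S$ and evaluations of $P_{V|S}$. The implied constants depend only on $\delta$.
\end{lemma}

\begin{proof}
For a pair $(S,V)$, put $p=\Pr(V=1|S)$ and
\[
\sH=H(V|S),\qquad\sZ=2\E\sqrt{p(1-p)},\qquad\sB=\E|1-2p|,\qquad\Phi=\min(\sZ,\sB)^\delta .
\]
Then $\sH\le\sZ$ and $1-\sH\le\sB$.

\emph{One step.} Take $b$ independent copies of the pair and a uniformly random invertible binary $b\times b$ matrix $G$. Let $\tilde V=GV^b$. For fixed $G$, the $j$th \emph{child} is the pair $((S^b,\tilde V^{j-1}),\tilde V_j)$, and its parameters carry the subscript $j$. We claim that, for $b$ large in terms of $\delta$,
\begin{equation}\label{contract}
\sum_{j=1}^b\E_G\Phi_j\le b^{1/2+2\delta}\,\Phi .
\end{equation}

Write $|c|$ for Hamming weight. Subadditivity of the square root gives $\sZ_j\le\sum_c\sZ^{|c|}$, where $c$ ranges over the vectors for which the first nonzero entry of $Gc$ is the $j$th. Expanding the indicator of a value of $\tilde V^{j-1}$ in characters gives $\sB_j\le\sum_c\sB^{|c|}$, where $c$ now ranges over the $j$th row of $G$ plus the span of the earlier rows. A fixed nonzero $c$ belongs to these two sets with probability at most $2^{1-j}$ and $2^{j-b}$, respectively. Hence
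\[
\E_G\sZ_j\le2^{1-j}\big((1+\sZ)^b-1\big),\qquad
\E_G\sB_j\le2^{j-b}\big((1+\sB)^b-1\big).
\]
If $\min(\sZ,\sB)\le1/b$, use $(1+t)^b-1\le2bt$ for $t\le1/b$, apply Jensen's inequality, and sum the geometric series. The left side of \eqref{contract} is then $O(b^\delta)\Phi$, which suffices.

Otherwise $\Phi\ge b^{-\delta}$. Put $\iota=-\log P(V^b|S^b)$ and $w=\sqrt b\log b$. Since $\E P(V|S)^{-1/2}\le\sqrt2$, Bernstein's inequality gives
\[
\tau:=\Pr(|\iota-b\sH|>w)\le2e^{-\Omega(\log^2b)},
\]
uniformly in the pair. We treat the two ends of the range of $j$ separately.
\begin{itemize}
\item Let $j-1\ge b\sH+2w$. Given $S^b$, at most $2^{b\sH+w}$ words have $\iota\le b\sH+w$. Each wrong word agrees with $\tilde V^{j-1}$ with probability at most $2^{1-j}$. So $V^b$ can be guessed from $(S^b,\tilde V^{j-1})$ with mean error probability at most $\tau+2^{-w}$, and $\E_G\sZ_j\le2\sqrt{\tau+2^{-w}}$.
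\item Let $j\le b\sH-2w$. The first $j$ rows of $G$ form a universal hash function. Remove the words with $\iota<b\sH-w$, and apply Cauchy--Schwarz to the collision probability of the rest (the leftover hash lemma). The mean $L^1$ distance of $\tilde V^j$ from uniform, given $S^b$, is at most $2\tau+2^{-w/2}$. The same bound follows for $\E_G\sB_j$.
\end{itemize}
Both bounds decay faster than every power of $b$, and at most $4w+2$ indices remain. For large $b$ the left side of \eqref{contract} is thus at most $5w\le5wb^\delta\Phi$. This proves the claim.

\emph{Recursion.} To sample $N$ independent bits with given probabilities, divide them into groups of $b$. For $j=1,\dots,b$, compute in each group the conditional law of $\tilde V_j$ given $\tilde V^{j-1}$, and sample these $N/b$ bits recursively. Finally apply $G^{-1}$. Use an independent common matrix at each level. The recursion has $N$ leaves, and $V^N$ is a known invertible linear function of the leaf bits. Index the leaf pairs by $i$. The chain rule and \eqref{contract} give
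\begin{equation}\label{leaves}
\sum_i\sH_i=NH(V|S),\qquad\E\sum_i\min(\sZ_i,\sB_i)\le N^{1/2+2\delta}.
\end{equation}

\emph{The code.} Both sides first run the sampler on an independent copy of $S^N$, using common randomness. Let $p_i'$ be the probability met at leaf $i$ in this rehearsal. From the rehearsal they form a set $F$ that contains $i$ if $|1-2p_i'|\le1/3$ and omits $i$ if $|1-2p_i'|\ge1/2$. Any agreed rule may be used in between. Given the matrices, Markov's inequality yields
\[
\Pr(i\in F)\le2\sZ_i,\qquad\Pr(i\notin F)\le3\sB_i .
\]

The encoder now runs the sampler on the actual $S^N$, meeting probabilities $p_i$. For $i\notin F$ it sends the leaf bit. For $i\in F$ it couples the leaf bit with a fresh common fair bit so that the two differ with probability $|p_i-1/2|$, and it sends the list of disagreements. The coupling does not change the law of the sample, and $p_i$ is independent of $F$ given the matrices. Thus leaf $i$ gives a disagreement with probability $\Pr(i\in F)\sB_i/2\le\min(\sZ_i,\sB_i)$. Moreover,
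\[
\E\big|\mathbf 1\{i\notin F\}-(1-\sH_i)\big|
=\Pr(i\notin F)\sH_i+\Pr(i\in F)(1-\sH_i)\le4\min(\sZ_i,\sB_i).
\]
Each disagreement costs $O(\log2N)$ bits, so \eqref{leaves} completes the proof.
\end{proof}

\subsection*{4. One trial}
Divide the sequence of $\ell$-blocks into segments whose lengths are powers of $b$. With common randomness, use $O(\log n)$ segments. Without it, use as many segments as possible of the largest such length not exceeding $n^{2/3}$, and $O(\log n)$ shorter ones. Put $(\ell,T,\lambda)$ and the empirical block distribution of each segment in both $M_1$ and $M_2$.

Consider a segment of $N$ blocks with empirical distribution $P'$. The encoder privately draws multinomial counts with parameters $(N,P')$, and changes as few blocks as possible to obtain these counts. The expected number of changes is at most $\sum_x\sqrt{NP'(x)}\le\sqrt{N|\Xc|^\ell}$. It then applies a common uniform permutation, which the decoders undo at the end. The resulting blocks are exactly i.i.d.\ with law $P'$.

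Extend $T$ by an independent bit $\Lambda$ with $\Pr(\Lambda=1)=\lambda$. Let $Y'=Y$ if $\Lambda=0$, and let $Y'$ be a blank symbol otherwise. The outputs are generated in the five stages below. In each stage, $S$ consists of $X$ and all earlier outputs, $A$ is the new output, and $C$ is a function of $S$ known to the receiving decoders. The third column is computed under $P_\ell T$.
\[
\begin{array}{c|c|c|c}
A&C&I(S;A|C)&\text{sent in}\\\hline
(U,\Lambda)&\text{none}&I(X;U)&M_1\text{ and }M_2\\
Y'&(U,\Lambda)&(1-\lambda)I(X;Y|U)&M_1\\
Z&(U,\Lambda)&I(X;Z|U)+(1-\lambda)I(Y;Z|X,U)&M_2\\
Y&(U,\Lambda,Y')&\lambda I(X,Z;Y|U)&M_1\\
W&(U,Y,Z)&I(X;W|U,Y,Z)&M_0
\end{array}
\]
The totals for $M_1,M_2,M_0$ are the right sides of \eqref{zb}.

To implement a stage with output alphabet $\mathcal A$, put $g=\lceil2\log n\rceil$. Round the conditional law $P(a|c)$ under $P_\ell T$ to a law $Q(a|c)$ whose entries are positive multiples of $2^{-g}$ and satisfy
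\begin{equation}\label{round}
Q(a|c)\ge(1-|\mathcal A|2^{-g})P(a|c).
\end{equation}
For each $c$, partition $\{0,1\}^g$ into intervals of sizes $2^gQ(a|c)$. Let $V^g$ be uniform on the interval belonging to $(A,C)$, so that $(V^g,C)$ determines $A$. Generate and describe its $g$ bits one after another by Lemma \ref{polar}, with fresh randomness for each layer and with the earlier bits appended to $S$. The main terms in the lemma add up to
\[
N\big(g-H(V^g|S)\big)=N\,\E_{P'T}\log\frac{P(A|S)}{Q(A|C)}.
\]
Since $S$ contains $X$, the kernel $P(A|S)$ does not depend on $P'$, and this expression is linear in $P'$. By \eqref{round}, its sum over the segments is at most $\lfloor n/\ell\rfloor I(S;A|C)+O(1)$.

In a segment, the sum of the $N$ block distortions has mean linear in $P'$ and standard deviation $O(\sqrt N)$. Restoring the modified source blocks changes it by $O(\sqrt{N|\Xc|^\ell})$ in expectation. Altogether, the positive part of a segment's excess, in bits or in unnormalized distortion, has expectation at most $N^{1/2+2\delta}\polylog n$.

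With common randomness the total is $n^{1/2+2\delta}\polylog n$. Without it, the encoder draws the common bits itself, once for each segment length, reuses them on all segments of that length, and sends them in $M_1$ and $M_2$. By the next paragraph this takes $n^{2/3}\polylog n$ bits. Reuse does not affect the law of any one segment. There are $O(n^{1/3})$ segments, so by linearity of expectation the total is at most $n^{2/3+2\delta}\polylog n$. Choose $\delta=\epsilon/5$. By Markov's inequality, with probability at least $3/4$ all six coordinates of $v$ exceed their targets by only $O(n^{-\rho+\epsilon})$.

\subsection*{5. Precision and repetition}
Store both probabilities of each bit in floating point. The sampler only adds, multiplies and divides nonnegative numbers. Relative errors therefore grow by a factor $O(b)$ per level, and by $n^{O(1)}$ overall. Mantissas and exponents of $O(\log n)$ bits give every probability to within $n^{-3}$. Implement each random choice by comparing a fresh uniform variable, truncated to $O(\log n)$ bits, with the computed thresholds. There are $n^{1+o(1)}$ comparisons, so with probability $1-o(1)$ all agree with exact sampling. The slack in the definition of $F$ absorbs the rounding, and all parties compute the same $F$. A trial that meets a division by zero is discarded.

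A trial thus takes time $n^{1+o(1)}$ and succeeds with probability at least $1/2$. The encoder can evaluate the cost of each trial. The best of $\lceil2\log n\rceil$ trials satisfies part (b). \hfill$\square$

\section*{Appendix B: Proofs of Theorems \ref{erg} and \ref{en}}

\emph{Proof of Theorem \ref{erg}.} By the Borel--Cantelli lemma, the bound in Theorem \ref{main}(b) almost surely holds for all large $n$. It remains to bound $\JZ_\ell(X^n)$ for fixed $\ell$.

Fix jointly stationary ergodic $(\mathbf X,\mathbf Y,\mathbf Z,\mathbf W)$ and integers $h,q\ge1$. Let $T_h$ be the conditional law of $(Y^h,Z^h,W^h)$ given $X^h$, and put $\ell=(q+1)h$. Define a test channel on $\ell$-blocks as follows. Draw $U$ uniformly from $\{0,\dots,h-1\}$, independently of the block. Apply $T_h$ independently to the $q$ consecutive $h$-blocks that follow position $U$, and output fixed symbols elsewhere.

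For this channel, the right sides of \eqref{zb} are at most $H(Y|U)$, $H(Z|U)$ and $H(W|U,Y,Z)$. Let $\bar P$ be the law of a uniformly chosen one of the $q$ input $h$-blocks, when the $\ell$-block has law $P_\ell$. By subadditivity and concavity, these three entropies are at most $q$ times $H(Y^h)$, $H(Z^h)$ and $H(W^h|Y^h,Z^h)$, computed under $\bar PT_h$. The distortions exceed those under $\bar PT_h$ by $O(1/q)$ at most.

As $U$ varies, the $h$-blocks start once at each of the first $qh$ positions of the $\ell$-block. Hence $\bar P$ is within $1/(q+1)+o(1)$ in total variation of the sliding empirical $h$-block distribution of $X^n$. By the ergodic theorem, the latter converges almost surely to the law of $X^h$. Let $n$, then $q$, then $h$ tend to infinity. This bounds $\limsup J(v(X^n))$ by the cost of the chosen processes. A countable minimizing sequence of processes proves the first claim.

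For an i.i.d.\ source, Hoeffding's inequality and Borel--Cantelli give $\|P_\ell-p^{\otimes\ell}\|_1=O(\sqrt{\log n/n})$ almost surely. Use the optimal $(T,\lambda)$ for $p^{\otimes\ell}$. On a fixed alphabet entropy has modulus of continuity $O(t\log(1/t))$, and the second claim follows. \hfill$\square$

\medskip
\emph{Proof of Theorem \ref{en}.} As in \cite{JMW}, write
\[
H_k(y^n)=\min_Q\frac1n\sum_{i=1}^n\log\frac1{Q(y_i|y_{i-k}^{i-1})},
\]
and likewise for the other two entropies. If $c_0$ is small enough, the three kernels together have at most $(\log n)^{1/3}$ entries for large $n$. Restrict the entries to positive multiples of $2^{-g}$, with $g=\lceil\sqrt{\log n}\rceil$. Rounding as in \eqref{round} costs $O(2^{-g})$, and only $2^{O((\log n)^{5/6})}=n^{o(1)}$ choices remain.

For each choice, the objective is a sum of terms that depend on windows of length $2k+1$. Dynamic programming, with the cyclic boundary state enumerated, minimizes it to accuracy $1/n$ in time $n\polylog n$. The energy of a triple never exceeds this objective, so the best result proves the first claim.

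For general context lengths, truncate both at $\lfloor c_0\log\log n\rfloor$. Lengthening a context cannot increase the energy. For every fixed $h$, the output therefore has energy at most $\min\Ec_{h,h}+o(1)$. Bound this minimum by evaluating $\Ec_{h,h}$ on processes jointly stationary and ergodic with $\mathbf X$, and apply the ergodic theorem. As $h\to\infty$, the three limiting conditional entropies decrease to $\bar H(\mathbf Y)$, $\bar H(\mathbf Z)$ and $\bar H(\mathbf W|\mathbf Y,\mathbf Z)$. \hfill$\square$

\setcounter{equation}{0}
\renewcommand{\theequation}{C-\arabic{equation}}
\section*{Appendix C: Proof of Theorem \ref{hard}}

We use Dinur's quasilinear PCP theorem \cite{Dinur}, in the form obtained by the standard degree reduction and constraint--variable construction. There are constants $\Sigma,\Delta,\eta_0$ and a polynomial-time map from 3SAT instances of size $N$ to projection games with label set $\Sigma$, maximum degree $\Delta$, and $m=N^{1+o(1)}$ edges. Satisfiable instances give value $1$, and unsatisfiable ones give value at most $1-\eta_0$.

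Fix an odd $s\ge3$ such that
\begin{equation}\label{s}
\frac{s(s+2)}{(s-1)(s-2)}<1+\epsilon .
\end{equation}

\subsection*{1. Making adjacent names overlap}
Writing the two ends of an edge separately would take $2\log m$ bits and lose a factor of two in the threshold. We avoid this by embedding the game in a de Bruijn graph, a device familiar from PCP constructions \cite{DM}.

Replace each edge by a path of $s$ edges, whose vertices have levels $0,\dots,s$. Even levels are on the left and odd levels on the right. The first edge of the path keeps the original projection, and the others carry the identity.

Put $M=\lceil(m\log m)^{1/s}\rceil$, and give each original vertex an independent uniform string in $\{1,\dots,M\}^s$. On each path, concatenate the strings of its two ends. The \emph{name} of its level-$j$ vertex consists of $j$ and entries $j+1,\dots,j+s$ of this concatenation.

Two distinct vertices of the same level get the same name with probability $M^{-s}$ if they lie on paths of disjoint original edges, and with probability at most $1/M$ otherwise. Delete every path that contains a vertex whose name is not unique. The expected fraction deleted is at most
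\[
(s+1)(mM^{-s}+2\Delta/M)=o(1).
\]
With probability $1-o(1)$ the fraction is at most $\eta_0/2$, and we assume this from now on.

Value $1$ is preserved. If the original value is at most $1-\eta_0$, every labeling fails on at least $\eta_0m/2$ surviving paths. The new game then has value at most $1-\eta$, where $\eta=\eta_0/(2s)$. Take $K,\theta,\beta$ for this game from Section III. The constants $K$ and $\theta$ do not depend on $m$.

\subsection*{2. A fixed alphabet}
Fix an integer $q\ge\max\{2^s,\ 2s|\Sigma|^{|\Sigma|}2^{K|\Sigma|}\}$, and put
\[
\ell=\Big\lceil\frac{\log M}{(1-2/s)\log q}\Big\rceil=\frac{(1+o(1))\log m}{(s-2)\log q}.
\]
A Hamming ball of radius $\ell/s$ in $\{1,\dots,q\}^\ell$ has at most $2^\ell q^{\ell/s}\le q^{2\ell/s}$ elements. A greedy search thus finds, in time polynomial in $m$, words $C(1),\dots,C(M)$ at mutual distance at least $\ell/s$.

Represent the vertex named $(j,t_1,\dots,t_s)$ by the word whose $i$th letter is
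\[
\big(\mathbf 1\{i=1\},\,j,\,C(t_1)_i,\dots,C(t_s)_i\big)\in\Gamma:=\{0,1\}\times\{0,\dots,s\}\times\{1,\dots,q\}^s .
\]
Distinct vertices have words at distance at least $\ell/s$. The two ends of an edge have consecutive levels and overlapping names. The pair of their $i$th letters therefore lies in a fixed set $\Omega\subset\Gamma^2$ of size $2sq^{s+1}$. Let
\begin{gather*}
\Xc=\Xh_0=\Omega\times\Sigma^\Sigma\times\{0,1\}^{K|\Sigma|},\\
\Xh_1=\Gamma\times\Sigma\times\{0,1\}^{K(|\Sigma|-1)},\qquad
\Xh_2=\Gamma\times\Sigma\times\{0,1\}^K .
\end{gather*}
A source letter $(g_1,g_2,\pi,r)$ determines the strings $o_1(a)$ and $o_2(b)$ of Section III. For $i=1,2$, let $d_i$ be $0$ at the reconstructions $(g_i,a,o_i(a))$, $a\in\Sigma$, and $1$ elsewhere. Let $d_0$ be Hamming distortion. These definitions depend only on $\epsilon$.

The source symbol $(e,r)$ becomes a block of $\ell$ letters, which carries the words of the two ends of $e$ and repeats $(\pi_e,r)$ in every letter. Let $X^n$ consist of $L=2^{\lceil m^{1-1/s}\rceil}$ independent blocks, so that $n=L\ell$. Since $|\Xc|\le q^{s+2}$ and $\log\log n=(1-1/s+o(1))\log m$, condition \eqref{s} gives $\ell\le\ell_n$ for large $m$.

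Choose $\kappa>0$ and an integer $\alpha$ with
\[
10\cdot2^{-\kappa}\le\theta/4,\qquad\alpha\ge2s(\kappa+\log|\Gamma|)+\kappa+K|\Sigma| .
\]

\subsection*{3. Satisfiable instances}
A satisfying labeling defines a block map with zero distortions, in which $W$ is the source block. By Theorem \ref{ex}, $(Y,Z)$ determines $W$, and $H(Y)+H(Z)=\beta$. Expected empirical entropy is at most true entropy, so
\begin{equation}\label{yes}
\E\JB_\ell(X^n)\le\beta/\ell .
\end{equation}

Suppose also that $k\ge k_1\ge\ell$. The marker $\mathbf 1\{i=1\}$ lets each context identify the position within the block. Hence $H_{k,k_1}(w^n|y^n,z^n)=0$ for the same reconstructions. In the variational formula of Appendix B for $H_k(y^n)$ and $H_k(z^n)$, we may take $Q$ to be the true law of a letter given the earlier letters of its block. This gives
\begin{equation}\label{yese}
\E\min\Ec_{k,k_1}\le\beta/\ell .
\end{equation}

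\subsection*{4. Unsatisfiable instances}
Consider any code, efficient or not, and fix all its random bits. In each block, let $a$ and $b$ be the labels in the first letters produced by Decoders 1 and 2. Define $\mathbf Y,\mathbf Z$ as in Section III, using these labels together with the true vertices and the true strings $o_1(a),o_2(b)$.

The binary entropy of $p$ is at most $\kappa p+\log(1+2^{-\kappa})\le\kappa p+2^{1-\kappa}$. By Fano's inequality, a variable with at most $2^t$ values that is estimated with error probability $p$ has conditional entropy at most $(\kappa+t)p+2^{1-\kappa}$.

Estimate $S_1$ by the vertex whose word is nearest to the $\Gamma$-components of Decoder 1's block. There are at most $|\Gamma|^\ell$ candidates, and a wrong estimate requires at least $\ell/(2s)$ letters of nonzero distortion. Estimate $o_1(a)$ by the string in the first letter. A wrong estimate requires nonzero distortion at that letter. Treat Decoder 2 in the same way, and estimate $r$ from the first letter of Decoder 0. Writing $D_i$ for the expected distortions and summing over the blocks, we obtain
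\begin{align*}
H(\mathbf Y|M_1)&\le\alpha nD_1+4L2^{-\kappa},\\
H(\mathbf Z|M_2)&\le\alpha nD_2+4L2^{-\kappa},\\
H(\mathbf r|M_0,M_1,M_2)&\le\alpha nD_0+2L2^{-\kappa}.
\end{align*}

Since the strings are prefix-free, $\E|M_i|\ge H(M_i)$. We now follow the entropy chain of \cite[Theorem 1]{JW}, which is credited there to Jun Chen:
\begin{align*}
n\E J(v(X^n))+\theta L/4
&\ge H(M_1,\mathbf Y)+H(M_2,\mathbf Z)+H(M_0)+H(\mathbf r|M_0,M_1,M_2)\\
&\ge H(\mathbf Y)+H(\mathbf Z)+H(M_0,M_1,M_2,\mathbf r|\mathbf Y,\mathbf Z)\\
&\ge H(\mathbf Y)+H(\mathbf Z)+H(\mathbf r|\mathbf Y,\mathbf Z)\\
&\ge L(\beta+\theta)-2 .
\end{align*}
The last step is Theorem \ref{ex}. Averaging over the random bits, for large $m$ every code satisfies
\begin{equation}\label{no}
\E J(v(X^n))\ge(\beta+\theta/2)/\ell .
\end{equation}

If $k_1\le k=o(\log n)$, any rule for choosing $(y^n,z^n,w^n)$ can be turned into a code. Send the context counts and the cyclic boundary symbols in $n^{o(1)}$ bits, and then use arithmetic coding. The cost is at most $\Ec_{k,k_1}+n^{-1+o(1)}$. By \eqref{no}, every such rule has
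\begin{equation}\label{noe}
\E\,\Ec_{k,k_1}\ge(\beta+\theta/2)/\ell-n^{-1+o(1)} .
\end{equation}

\subsection*{5. Deciding satisfiability}
Put $c=\theta/(4+4\epsilon)$. Since $\ell\le(1+\epsilon)\log\log n$, we have $c/\log\log n\le\theta/(4\ell)$.

Suppose that a polynomial-time code violates (a). For all large satisfiable instances, \eqref{yes} shows that its expected cost on $X^n$ is at most $(\beta+\theta/4)/\ell$. For unsatisfiable instances it is at least $(\beta+\theta/2)/\ell$, by \eqref{no}. The number $\beta$ can be computed from the vertex degrees of the game, and the cost of one run is bounded by a polynomial in $n$. Polynomially many independent runs on fresh samples of $X^n$ therefore distinguish the two cases with bounded error. The total time is
\[
n^{O(1)}=2^{O(m^{1-1/s})}=2^{N^{1-1/s+o(1)}},
\]
which contradicts SH. Part (b) follows in the same way from \eqref{yese} and \eqref{noe}. \hfill$\square$

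\end{document}
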